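\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\T}{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Risk}{\mathfrak{R}}

\begin{document}

\title{\bf Robust estimation of causal effects with confounders missing at random requires three working models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Linking a primary study to a second data source reveals additional confounders for only some of its units. When inclusion in the linked cohort may depend on treatment and outcome, these confounders are missing at random. It has remained unclear whether some variation independent parametrization then permits doubly or quadruply robust estimation. We show that none does. Consider any smooth, variation independent parametrization that covers a law under which the additional covariates are irrelevant. If an estimator of the average treatment effect is uniformly consistent over two of its submodels, then the two submodels must share a working model. The same conclusion holds for every average of a nonlinear smooth function of conditional means, with discrete or continuous confounders. We quantify the failure by minimax lower bounds. We also construct a locally efficient estimator that remains consistent when any one of three variation independent working models is wrong. The least number of working models that allows any one of them to fail is therefore three, compared with two when selection depends on baseline covariates alone.
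\end{abstract}

\noindent{\it Keywords:} Causal inference; Double robustness; Linked data; Missing confounder; Variation independence.

\section{Introduction}

Large observational databases often lack important confounders. Linkage to a second source can supply them, but usually for a selected part of the study population \citep{yang2020,sun2022}. The analyst must then correct for both confounding and selection. Each correction on its own has a doubly robust solution, which uses two separately specified working models and needs only one of them to be right \citep{rrz1994,bang2005}. It is natural to expect that the two solutions can be combined without losing this protection.

\citet{williamson2012} proposed such a combination for a confounder missing at random (MAR). Their estimating function is quadruply robust: it needs either the propensity score or the outcome mean, together with either the selection probability or the imputation density. \citet{evans2020} pointed out that these four functions constrain one another, so that working models for them can be incompatible. They gave a variation independent alternative, in which a confounder--treatment odds ratio must always be correctly specified. \citet{levis2025} obtained variation independence from a different factorization of the likelihood. \citet{luo2023} strengthened MAR by requiring selection to depend on baseline covariates alone. They then obtained a triply robust estimator with familiar, variation independent working models, and noted that no counterpart was available under MAR.

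These difficulties could be due to the parametrizations that have been tried. In the conditional odds ratio model, for example, the usual parametrization admits no doubly robust estimating function \citep{rr2001}, whereas another one does \citep{chen2007,tchetgen2010}. The general results of \citet{molina2017} and \citet{ying2024} take the parametrization as given, and \citet{rotnitzky2021} characterized one particular form of the bias. The lower bounds of \citet{balakrishnan2023} and \citet{jin2025} likewise concern specified nuisance functions. None of these results decides whether a better parametrization exists for missing confounders.

This paper answers that question. Our main result, Theorem~\ref{thm:main}, shows that double robustness is impossible under MAR. It applies to all estimators, and to all smooth, variation independent parametrizations that allow for the possibility that the linked covariates are unrelated to treatment and outcome. In particular, it excludes the robustness patterns of \citet{williamson2012} and \citet{luo2023}, whatever functions are substituted for their working models. The theorem covers a large class of adjusted estimands. Within that class, its only exceptions are the estimands that need no adjustment.

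We complement this result with a locally efficient estimator of the average treatment effect (ATE) that needs any two of three variation independent working models. Unlike the estimator of \citet{evans2020}, it has no component that must always be correct. Theorem~\ref{thm:main} implies that three cannot be reduced to two, and that no further combination of the three models can be protected.

Section~\ref{sec:notation} gives the notation and assumptions. Section~\ref{sec:estimation} presents the impossibility theorem and the estimator. Section~\ref{sec:extensions} treats binary outcomes, other estimands and restricted selection mechanisms, and Section~\ref{sec:discussion} concludes. The proofs are in the supplementary material.

\section{Notation, assumptions, and identification}\label{sec:notation}

Let $Z$ be a binary treatment, $Y_0$ and $Y_1$ the potential outcomes, and $Y=Y_Z$ the observed outcome, which we take to be bounded. The primary dataset records baseline covariates $X$ and the pair $W=(Z,Y)$. Additional covariates $V$ are observed for the linked units, indicated by $R=1$. We observe $n$ independent copies of $O=(R,RV,X,W)$.

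\begin{assumption}\label{ass:mar}
$R\indep V\mid (X,W)$.
\end{assumption}

\begin{assumption}\label{ass:ign}
$Z\indep (Y_0,Y_1)\mid (X,V)$.
\end{assumption}

Assumption~\ref{ass:mar} is MAR. It is weaker than the condition
\begin{equation}\label{eq:luo}
R\indep (V,W)\mid X
\end{equation}
used by \citet{luo2023}. Write $\rho(X,W)=\pr(R=1\mid X,W)$ for the selection probability, $\pi(X,V)=\pr(Z=1\mid X,V)$ for the propensity score, and $\mu_z(X,V)=\E(Y\mid Z=z,X,V)$ for the outcome means. Let $\mu=(\mu_0,\mu_1)$, and let $f(V\mid X)$ and $t(V\mid X,W)$ denote conditional densities of $V$.

\begin{assumption}\label{ass:pos}
The functions $\rho$, $\pi$ and $1-\pi$ are bounded away from zero.
\end{assumption}

Under Assumptions~\ref{ass:mar}--\ref{ass:pos}, the ATE is identified as $\E\{\mu_1(X,V)-\mu_0(X,V)\}$. We study the larger class of estimands
\begin{equation}\label{eq:class}
\tau=\E[\Phi\{m(X,V)\}],\qquad m(X,V)=\E\{h(W)\mid X,V\}.
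\end{equation}
Here $h$ is a bounded function with values in $\mathbb{R}^d$, $\Phi$ is infinitely differentiable, and $W$ may be any collection of fully observed variables. The ATE corresponds to
\[
h(W)=\{Z,\,ZY,\,(1-Z)Y\},\qquad \Phi(m)=m_2/m_1-m_3/(1-m_1).
\]
The class also contains each potential outcome mean and the expected conditional covariance of $Z$ and $Y$. When $W$ has finite range, it contains the average of any smooth function of the law of $W$ given $(X,V)$. Examples are the mediation formula and the longitudinal g-formula with a missing baseline confounder.

Define the following functions:
\begin{equation}\label{eq:eif}
\phi=\Phi(m)+\nabla\Phi(m)^\T\{h(W)-m\},\qquad
\delta=\E(\phi\mid X,W),\qquad
\psi=\frac{R}{\rho}(\phi-\delta)+\delta,
\end{equation}
where $m=m(X,V)$. The efficient influence function under MAR is $\psi-\tau$ \citep{rrz1994}. For the ATE, $\phi$ is the usual augmented weighting function
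\begin{equation}\label{eq:aipw}
\phi=\mu_1-\mu_0+\frac{Z(Y-\mu_1)}{\pi}-\frac{(1-Z)(Y-\mu_0)}{1-\pi}.
\end{equation}

\section{Estimation}\label{sec:estimation}

\subsection{Parametrizations and robustness}

A nuisance function records, at each $x$, a feature of the conditional law of the data given $X=x$. We first describe the space of these conditional laws. Fix reference probability measures $\nu_W$ and $\nu_V$. We assume that $\nu_V$ gives some set a probability strictly between zero and one, and that $1,h_1,\ldots,h_d$ are linearly independent under $\nu_W$.

Let $\Theta$ consist of the pairs $\theta=(p,\rho)$, where $p(w,v)$ is a probability density with respect to $\nu_W\otimes\nu_V$ that is bounded away from zero and infinity, and $\rho(w)$ is bounded away from zero and one. We give $\Theta$ the essential supremum norm. The domain of $\Phi$ is the open convex set of the values of $\E_\theta\{h(W)\}$. We call $\theta$ an \emph{independence law} if $V$ and $W$ are independent under $p$. At such a law, adjusting for $V$ makes no difference.

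\begin{definition}\label{def:regular}
Let $\kappa_1,\ldots,\kappa_J$ map an open subset of $\Theta$ into Banach spaces. They are \emph{regular} at $\theta$ if $(\kappa_1,\ldots,\kappa_J)$ is continuously differentiable near $\theta$ and its derivative at $\theta$ has a bounded linear right inverse.
\end{definition}

Regularity is the smooth form of variation independence: each component can be moved in any direction while the others stay fixed. For discrete variables, it says that the Jacobian has full row rank. Every factorization of the likelihood into conditional densities is regular throughout $\Theta$, and so is $(\rho,\pi,\mu,f)$. The components need not determine the law. They may be odds ratios, complete-case regressions, or functions that mix the selection mechanism with the full-data law.

For the lower bounds, we let $X$ be uniform on $[0,1]^q$. A law of $O$ is then specified by a piecewise continuous map $x\mapsto\theta(x)$. Given $\theta^\star\in\Theta$ and $r>0$, define
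\[
\cN_j(\theta^\star,r)=\big\{\theta(\cdot):\ \kappa_j\{\theta(x)\}=\kappa_j(\theta^\star)\ \text{and}\ \|\theta(x)-\theta^\star\|\le r\ \text{for all }x\big\}.
\]
In this submodel the $j$th working model is exactly right, and the rest of the law is wrong by at most $r$. For a set $\cN$ of laws, let
\[
\Risk_n(\cN)=\inf_{\widehat\tau}\ \sup_{\cN}\ \E|\widehat\tau-\tau|.
\]
The infimum is over all estimators, including those that use $\theta^\star$, $r$ and the law of $X$. Having to fit unknown coefficients in the working models can only increase this risk.

We measure robustness by uniform consistency, as in \citet{robinsritov1997}. Pointwise consistency would say little, because it is attainable by nonparametric smoothing without any working model. A bounded doubly robust estimating function gives $\Risk_n(\cN_1\cup\cN_2)=O(n^{-1/2})$.

\subsection{Impossibility of doubly robust estimation}

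\begin{theorem}\label{thm:main}
Let $\theta_0$ be an independence law such that $\Phi$ is not affine on any neighborhood of $\E_{\theta_0}\{h(W)\}$. Let $(\kappa_1,\kappa_2)$ be regular at $\theta_0$. Then every neighborhood of $\theta_0$ contains a nonempty open set of values $\theta^\star$ with the following properties.
\begin{itemize}
\item[(a)] There is a constant $c>0$ such that, for all sufficiently small $r$ and all $n$,
\[
\Risk_n\{\cN_1(\theta^\star,r)\cup\cN_2(\theta^\star,r)\}\ge c\,r^2 .
\]
\item[(b)] Suppose also that $(\kappa_1,\kappa_2)$ is infinitely differentiable. Fix $r,s>0$, and let $\mathcal{H}_s$ be the set of maps for which $\theta(\cdot)-\theta^\star$ has H\"older norm of order $s$ at most one. There is a constant $c'>0$ such that, for all $n$,
\[
\Risk_n\big[\{\cN_1(\theta^\star,r)\cup\cN_2(\theta^\star,r)\}\cap\mathcal{H}_s\big]\ge c'\,n^{-4s/(4s+q)} .
\]
\end{itemize}
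\end{theorem}

For the ATE, the condition on $\Phi$ holds at every independence law. If $\Phi$ is affine, then $\tau=\E[\Phi\{h(W)\}]$ is an ordinary mean of fully observed variables. Hence an estimand of the form \eqref{eq:class} has a doubly robust parametrization that is regular on $\Theta$ if and only if $\Phi$ is affine.

The order $r^2$ in part (a) is exact, since the sample mean of $\psi$ evaluated at $\theta^\star$ has bias $O(r^2)$. Throughout $\cN_1\cup\cN_2$, the product of the errors in the two components is zero. Part (a) therefore also excludes any risk bound of the form ``product of the two errors plus $n^{-1/2}$''. Part (b) shows that root-$n$ estimation is impossible when $s<q/4$, even though one working model is exactly right. Its exponent is the one found by \citet{birge1995} and \citet{robins2009} in problems with no correct working model at all.

\begin{corollary}\label{cor:share}
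Let $\theta_0$ be as in Theorem~\ref{thm:main}, and let $\kappa_1,\ldots,\kappa_J$ be regular at $\theta_0$. For $S\subset\{1,\ldots,J\}$, write $\cN_S=\cap_{j\in S}\,\cN_j(\theta^\star,r)$. If $\Risk_n(\cN_S\cup\cN_{S'})\to0$ for all $\theta^\star$ near $\theta_0$, then $S$ and $S'$ have an element in common.
\end{corollary}

This follows by grouping the components in $S$ and in $S'$. The pattern of \citet{williamson2012} contains the disjoint sets $\{\rho,\pi\}$ and $\{\mu,t\}$, and that of \citet{luo2023} contains $\{\rho,\pi\}$ and $\{\mu,f\}$. Neither pattern can be realized under MAR by any regular choice of four components. Similarly, no reparametrization can remove the overlap between the two submodels of \citet{evans2020}.

We now give the intuition. Near an independence law, the confounding bias due to $V$ is approximately a product $\lambda_1\lambda_2$ of two associations, one with treatment and one with outcome. Both are learned from the same selected cohort. If they have errors $e_1$ and $e_2$, and the selection probability has relative error $e_3$, then the leading bias of a first-order estimator of the product is, up to sign,
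\[
e_1e_2-e_3(\lambda_2e_1+\lambda_1e_2).
\]
When $\lambda_1\lambda_2\ne0$, this is a nondegenerate quadratic form in three variables, so it vanishes on no plane. Double robustness would require it to vanish on two subspaces that together span $\mathbb{R}^3$. The actual model has many more directions, possibly infinitely many, and the main work in the proof is to show that they cannot remove this obstruction.

\subsection{Triply robust estimation}

We now construct an estimator of the ATE that has the protection allowed by Corollary~\ref{cor:share}. Take working models $\rho(X,W;\alpha)$, $\pi(X,V;\beta)$ and $\mu_z(X,V;\gamma)$. Complete the full-data likelihood by an auxiliary model with parameter $\eta$. It specifies $f(V\mid X)$ and, unless $Y$ is binary, the shape of the outcome distribution given its mean. Consider three submodels.
\begin{enumerate}
\item[$\cM_1$:] The selection probability and the propensity score are correctly specified.
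\item[$\cM_2$:] The selection probability and the outcome mean are correctly specified.
\item[$\cM_3$:] The propensity score, the outcome mean and the auxiliary model are correctly specified.
\end{enumerate}

First, compute $\widehat\alpha$ and preliminary estimates $(\widetilde\beta,\widetilde\gamma,\widetilde\eta)$ by maximizing the observed-data likelihood. Let $\widetilde\E(\cdot\mid X,W)$ be the conditional expectation obtained from the preliminary estimates by Bayes' rule. For a function $u$ of the full data, put
\[
\widehat{\mathcal A}u=\frac{R}{\rho(X,W;\widehat\alpha)}\{u-\widetilde\E(u\mid X,W)\}+\widetilde\E(u\mid X,W).
\]
Next, let $\Pn$ denote the sample mean. For chosen vector functions $b_1(X,V)$ and $b_2(Z,X,V)$, define $\widehat\beta$ and $\widehat\gamma$ by
\begin{equation}\label{eq:refit}
\Pn\widehat{\mathcal A}[b_1\{Z-\pi(X,V;\beta)\}]=0,\qquad
\Pn\widehat{\mathcal A}[b_2\{Y-\mu_Z(X,V;\gamma)\}]=0 .
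\end{equation}
Finally, set $\widehat\tau_{\rm tr}=\Pn\widehat{\mathcal A}\phi(\widehat\beta,\widehat\gamma)$, with $\phi$ as in \eqref{eq:aipw}.

We impose the usual conditions for the stacked estimating equations \citep{newey1994}. The estimators converge in probability to an interior root of the limiting equations. Near that root, the estimating functions are continuously differentiable, they and their derivatives have square integrable envelopes, and the limiting Jacobian is nonsingular. Maximum likelihood is consistent for a correctly specified likelihood factor. The full-data version of each equation in \eqref{eq:refit} has a unique population root.

\begin{theorem}\label{thm:triple}
Under Assumptions~\ref{ass:mar}--\ref{ass:pos} and these conditions, $\widehat\tau_{\rm tr}$ is root-$n$ consistent and asymptotically normal under $\cM_1\cup\cM_2\cup\cM_3$. If all working models are correct, its influence function is $\psi-\tau$, and it attains the semiparametric efficiency bound.
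\end{theorem}

The estimating function is that of \citet{rrz1994} and \citet{williamson2012}. Deriving the imputation law from the full-data models makes all working models compatible. Refitting in \eqref{eq:refit} prevents a wrong outcome model from contaminating a correct propensity model, and conversely. \citet{zhang2016} obtained a similar robustness pattern for a missing exposure.

Regard the outcome mean and the auxiliary model as a single component. There are then three components, regular on $\Theta$, and any two suffice. At fixed working values, $\psi$ is bounded and unbiased whenever two are correct. The protection is therefore uniform in the sense of Theorem~\ref{thm:main}, with no smoothness required in $X$.

\begin{corollary}\label{cor:three}
For the ATE under MAR, three is the least number of components, regular on $\Theta$, for which uniform consistency can survive the failure of any one component. With three components, an estimator that tolerates every single failure cannot also tolerate the joint failure of any two.
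\end{corollary}

Restrictions on the selection mechanism do not change the efficiency bound \citep{rrz1994}, so $\psi-\tau$ remains efficient under \eqref{eq:luo}. The influence function stated to be efficient by \citet{luo2023} uses $\E(\phi\mid X)$ in place of $\delta$. Its variance exceeds the bound by $\E[\{1/\rho(X)-1\}\,\mathrm{var}(\delta\mid X)]$.

\section{Extensions and connections}\label{sec:extensions}

\subsection{Binary outcomes}

Theorem~\ref{thm:main} requires the parametrization to cover an independence law. An analyst who does not know whether $V$ matters needs such coverage. For a binary outcome, the obstruction persists even if independence laws are excluded.

\begin{theorem}\label{thm:binary}
Let $\tau$ be the ATE, let $Y$ be binary, and let $V$ take $k\ge2$ values. Let $(\kappa_1,\kappa_2)$ be regular on a nonempty open set $\mathcal U\subset\Theta$. Suppose that either
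\begin{itemize}
\item[(a)] $k=2$; or
\item[(b)] $\kappa_1$ is a function of $p$ alone, and $\kappa_2=\{\rho,\kappa_2'(p)\}$.
\end{itemize}
Then, for every $r>0$, we have $\inf_n\Risk_n\{\cN_1(\theta^\star,r)\cup\cN_2(\theta^\star,r)\}>0$ for a dense set of $\theta^\star\in\mathcal U$.
\end{theorem}

Case (b) covers the common practice of using one model for selection and any number of models for the full-data law.

For richer outcomes, the independence law cannot be dropped from Theorem~\ref{thm:main}. Let $V$ be binary, and suppose that $1$, $Y$, $t(1\mid W)$ and $Yt(1\mid W)$ are linearly independent within each arm. With $t$ and $\rho$ fixed, the derivatives of $\pi(v)$ and $\mu_z(v)$ along a score $a(W)$ are nonzero multiples of its inner products with
\[
t(v\mid W)\{Z-\pi(v)\},\qquad t(v\mid W)\,\mathbb{I}(Z=z)\{Y-\mu_z(v)\}\qquad(z,v=0,1).
\]
These six functions are linearly independent. Thus $(\rho,t,\pi,\mu)$ is regular at such a law, and the quadruple robustness of \citet{williamson2012} holds with locally variation independent components. Theorem~\ref{thm:main} shows that no such construction extends to an independence law.

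\subsection{Other causal estimands}

The risk ratio and the effect on the treated are smooth functions of several averages. Let $\tau_1,\ldots,\tau_L$ have the form \eqref{eq:class}, with a common $h$ and functions $\Phi_1,\ldots,\Phi_L$. Let $\chi$ be continuously differentiable.

\begin{proposition}\label{prop:ratio}
Let $(\kappa_1,\kappa_2)$ be regular at an independence law $\theta_0$, and let $c_l$ be the $l$th partial derivative of $\chi$ at the value of $(\tau_1,\ldots,\tau_L)$ under $\theta_0$. Suppose that $\sum_lc_l\Phi_l$ is not affine on any neighborhood of $\E_{\theta_0}\{h(W)\}$. Then the bound in Theorem~\ref{thm:main}(a) holds for $\chi(\tau_1,\ldots,\tau_L)$, with a working law $\theta^\star(x)$ that takes two values.
\end{proposition}

Corollary~\ref{cor:share} therefore extends to the causal risk ratio and to the effect on the treated, which is the estimand of \citet{evans2020}.

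\subsection{Connection with other forms of multiple robustness}

One can model $\E(\phi^\star\mid X,W)$ directly, where $\phi^\star$ is \eqref{eq:aipw} at the fitted propensity score and outcome mean. This is done in targeted estimation for two-phase designs \citep{rose2011,qiu2026}. The bias then vanishes if $\pi$ or $\mu$ is right, and $\rho$ or this regression is right. There is no conflict with Theorem~\ref{thm:main}, because the regression is not a feature of the data law alone. What it means for it to be right changes with the way in which the other models are wrong. The theorem shows that it cannot be replaced by any regular component.

Restricting the selection mechanism can change the answer. Under \eqref{eq:luo}, the estimator of \citet{luo2023} is doubly robust in $(\rho,\pi)$ and $(\mu,f)$. For the effect on the treated, it is enough to exclude the outcome from the selection mechanism. Suppose that
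\begin{equation}\label{eq:noY}
R\indep(V,Y)\mid(X,Z).
\end{equation}
Write $\rho_z(X)=\pr(R=1\mid X,Z=z)$, let $f_1$ be the density of $V$ given $X$ and $Z=1$, and put $\varpi=\pi/\{(1-\pi)\rho_0\}$.

\begin{proposition}\label{prop:att}
Under \eqref{eq:noY} and Assumptions~\ref{ass:ign}--\ref{ass:pos}, the components $(\varpi,\mu_0,\rho_1,f_1)$ are variation independent. Mark working values by a star, and put $\bar\mu^\star=\int\mu_0^\star f_1^\star\,d\nu_V$. Then
\[
R(1-Z)\varpi^\star(Y-\mu_0^\star)+\frac{RZ}{\rho_1^\star}(\mu_0^\star-\bar\mu^\star)+Z\bar\mu^\star
\]
has mean $\E(ZY_0)$ whenever one of $(\varpi^\star,\mu_0^\star)$ and one of $(\rho_1^\star,f_1^\star)$ are correct.
\end{proposition}

This is a two-stage form of robustness of the kind studied by \citet{molina2017}. It gives quadruple robustness for $\E(Y_0)$ and for the effect on the treated. Once selection may also depend on the outcome, Theorem~\ref{thm:main} and Proposition~\ref{prop:ratio} show that these estimands are not even doubly robust.

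\section{Discussion}\label{sec:discussion}

Doubly robust corrections for confounding and for missingness cannot be combined into a doubly robust correction for both with variation independent working models. Under MAR, any two protected submodels must share a working model. Requiring two correct models out of three meets this constraint and permits local efficiency. In practice, an analyst who wants more protection can try to justify a restriction such as \eqref{eq:luo} or \eqref{eq:noY}, or use a design in which the selection probabilities are known.

Our lower bounds concern nuisance functions computed at each $x$ from the conditional law given $X=x$, and they concern uniform performance. Two questions remain open. The first is whether Theorem~\ref{thm:binary} holds for $k\ge3$ without the restriction in case (b). The second is which pairwise intersecting patterns on more than three components are attainable.

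\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}

\section*{Supplementary Material}

This supplement proves all the results of the paper. Equalities between functions hold almost everywhere, and $\|\cdot\|$ denotes the essential supremum norm.

\section{The proof of Theorem \ref{thm:main}}

We first express the bias of $\psi$ through a quadratic form. We then show that the lower bounds hold unless this form vanishes along the level sets of both components. Finally, we show that it cannot do so throughout a neighborhood of an independence law.

\subsection{The bias form}

Write $H=\nabla^2\Phi$, and regard $\phi(m)=\Phi(m)+\nabla\Phi(m)^\T(h-m)$ as a function of $W$ indexed by $m\in\mathbb{R}^d$. Its derivative in a direction $\Delta$ is
\begin{equation}\label{eq:dphi}
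\partial_\Delta\phi(m)=\Delta^\T H(m)(h-m).
\end{equation}
For $\theta\in\Theta$, put
\[
m_\theta=\E_\theta(h\mid V),\quad T(\theta)=\E_\theta\Phi(m_\theta),\quad
\phi_\theta=\phi(m_\theta),\quad \widetilde\phi_\theta=\phi_\theta-\E_\theta(\phi_\theta\mid W),
\]
and let $\psi_\theta$ be given by \eqref{eq:eif}. Since $p$ is bounded away from zero and infinity, $m_\theta$ takes values in a compact subset of the domain of $\Phi$. All these quantities are therefore smooth in $\theta$. The estimand is $\tau=\int T\{\theta(x)\}\,dx$.

Represent a tangent vector at $\theta$ by $u=(a,b)$, where $a=\dot p/p$ is a bounded function of $(W,V)$ with mean zero, and $b=\dot\rho/\rho$ is a bounded function of $W$. The derivative of $m_\theta$ along $u$ is $\dot m_a=\E_\theta\{a(h-m_\theta)\mid V\}$. Define the symmetric bilinear form
\begin{equation}\label{eq:g}
g_\theta(u,u')=\E_\theta\{\dot m_a^\T H(m_\theta)\dot m_{a'}\}-\E_\theta\{(ab'+a'b)\widetilde\phi_\theta\}.
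\end{equation}
Adding a constant to $a$ or $a'$ does not change this expression.

Let $B(\theta',\theta)=T(\theta')-\E_{\theta'}\psi_\theta$. Conditioning on $(W,V)$ and then on $V$ gives
\begin{equation}\label{eq:B}
B(\theta',\theta)=\E_{\theta'}\{\Phi(m_{\theta'})-\Phi(m_\theta)-\nabla\Phi(m_\theta)^\T(m_{\theta'}-m_\theta)\}
-\E_{\theta'}\{(\rho'/\rho-1)\widetilde\phi_\theta\}.
\end{equation}
With $u=(a,b)=(p'/p-1,\rho'/\rho-1)$, the last expectation equals $\E_\theta(ab\widetilde\phi_\theta)$. Taylor's formula then yields
\begin{equation}\label{eq:Bg}
B(\theta',\theta)=\tfrac12g_\theta(u,u)+O(\|u\|^3).
\end{equation}

Let $\mathsf{o}(\theta)=\{\rho p,\,(1-\rho)\int p\,d\nu_V\}$ be the observed-data density. The map $\mathsf{o}$ is a smooth diffeomorphism from $\Theta$ onto the set of all observed-data densities that are bounded away from zero and infinity. Indeed, such a density determines the law of $(R,W)$, hence $\rho$, and then $p$. This is where we use that the selection mechanism is unrestricted apart from MAR.

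\subsection{From the bias form to lower bounds}

Suppose that $(\kappa_1,\kappa_2)$ is regular at $\theta^\star$. The kernel of its derivative is then complemented. By the inverse function theorem, there is a local chart $y=(y_0,y_1,y_2)\mapsto\vartheta(y)$, as smooth as $(\kappa_1,\kappa_2)$, such that
\begin{equation}\label{eq:chart}
\vartheta(0)=\theta^\star,\qquad \kappa_j\{\vartheta(y)\}=\kappa_j(\theta^\star)+y_j\quad(j=1,2).
\end{equation}
In particular, regularity holds near $\theta^\star$.

\begin{lemma}\label{lem:lower}
Suppose that $(\kappa_1,\kappa_2)$ is regular at $\theta^\star$, and that $g_{\theta^\star}(u,u)\ne0$ for some $u$ in the kernel of $D\kappa_1(\theta^\star)$ or of $D\kappa_2(\theta^\star)$. Then conclusions (a) and (b) of Theorem~\ref{thm:main} hold at $\theta^\star$.
\end{lemma}

\begin{proof}
By symmetry, assume that $D\kappa_1(\theta^\star)u=0$, and let $\bar y=(\bar y_0,0,\bar y_2)$ represent $u$ in the chart. For unknowns $y'=(y_0,0,y_2)$ and $y''=(0,y_1,0)$, consider the equation
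\[
\tfrac12\,\mathsf{o}\{\vartheta(y'+\varepsilon\bar y)\}+\tfrac12\,\mathsf{o}\{\vartheta(y'-\varepsilon\bar y)\}=\mathsf{o}\{\vartheta(y'')\}.
\]
At the origin, the derivative of the difference of its two sides in $(y',y'')$ is the isomorphism $(y',y'')\mapsto D(\mathsf{o}\circ\vartheta)(0)(y'-y'')$. The derivative in $\varepsilon$ is zero. The implicit function theorem gives a solution $\{y'(\varepsilon),y''(\varepsilon)\}=o(\varepsilon)$, which is even in $\varepsilon$ by uniqueness.

Put $\theta_1(\varepsilon)=\vartheta\{y'(\varepsilon)+\varepsilon\bar y\}$ and $\theta_2(\varepsilon)=\vartheta\{y''(\varepsilon)\}$. The component $\kappa_j$ is correct along $\theta_j$, and
\begin{equation}\label{eq:match}
\tfrac12\,\mathsf{o}\{\theta_1(\varepsilon)\}+\tfrac12\,\mathsf{o}\{\theta_1(-\varepsilon)\}=\mathsf{o}\{\theta_2(\varepsilon)\}.
\end{equation}
The mean of $\psi_{\theta^\star}$ is linear in the observed-data density. Hence \eqref{eq:Bg} and \eqref{eq:match} imply
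\begin{equation}\label{eq:gap}
\tfrac12T\{\theta_1(\varepsilon)\}+\tfrac12T\{\theta_1(-\varepsilon)\}-T\{\theta_2(\varepsilon)\}
=\tfrac12\varepsilon^2g_{\theta^\star}(u,u)+o(\varepsilon^2).
\end{equation}

The rest is the standard random-sign argument \citep{birge1995,robins2009}. Take a smooth function $K\ne0$ with compact support in $(0,1)^q$, such that $|K|\le1$ and $K(1-x)=-K(x)$. Divide the unit cube into $M=N^q$ equal cubes, and let $K_j$ be the rescaled copy of $K$ on the $j$th cube. For signs $\sigma\in\{-1,1\}^M$, let $P_\sigma$ and $\bar P$ be the laws specified by
\[
x\mapsto\theta_1\Big\{\varepsilon\sum_j\sigma_jK_j(x)\Big\}
\qquad\text{and}\qquad
x\mapsto\theta_2\Big\{\varepsilon\sum_jK_j(x)\Big\}.
\]
If $\varepsilon$ is at most a small multiple of $r$, then $P_\sigma\in\cN_1$ and $\bar P\in\cN_2$. By the symmetry of $K$, all $P_\sigma$ have the same value of $\tau$. By \eqref{eq:gap}, this value differs from the one under $\bar P$ by at least $c_1\varepsilon^2$ for small $\varepsilon$, where $c_1>0$ does not depend on $M$.

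By \eqref{eq:match}, $dP_\sigma/d\bar P=1+\sum_j\sigma_jD_j$, where the $D_j$ have disjoint supports and mean zero under $\bar P$. Their common variance $\iota$ is at most $c_2\varepsilon^2/M$. For independent uniform sign vectors $\sigma$ and $\sigma'$,
\[
1+\chi^2\big(\E_\sigma P_\sigma^n,\bar P^n\big)=\E\Big(1+\iota\sum_j\sigma_j\sigma_j'\Big)^n
\le\cosh(n\iota)^M\le\exp\{c_2^2n^2\varepsilon^4/(2M)\}.
\]
If the right side is at most two, the total variation distance between the mixture and $\bar P^n$ is at most $1/2$. Le Cam's two-point inequality then bounds the risk below by $c_1\varepsilon^2/4$.

For (a), take $\varepsilon$ to be a small multiple of $r$ and take $M$ sufficiently large. For (b), take $N=\lceil n^{2/(4s+q)}\rceil$ and $\varepsilon=c_3N^{-s}$. Then $n^2\varepsilon^4/M\le c_3^4$, and $\varepsilon\sum_j\sigma_jK_j$ has H\"older norm $O(c_3)$. The curves $\theta_1$ and $\theta_2$ are smooth, so all the laws belong to $\mathcal H_s$ when $c_3$ is small.
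\end{proof}

\subsection{Choice of the independence law}

Define the finite-dimensional space $\cS(m)=\{\partial_\Delta\phi(m):\Delta\in\mathbb{R}^d\}$ of functions of $W$. By \eqref{eq:dphi}, its dimension is the rank of $H(m)$. Its members have mean zero under every law for which $\E h=m$.

Given an independence law, write $\E_0$ for its expectation, $m_0=\E_0h$ and $\cS=\cS(m_0)$. Given also a set $C$ of values of $W$, write $\cS_C=\mathbb{I}_C\cS$. Call a function $\ell(W)$ \emph{admissible} if it is bounded, has $\E_0\ell=0$, and vanishes off $C$. To such a function we attach
\begin{equation}\label{eq:xi}
\Delta=\E_0(\ell h),\qquad \xi=\partial_\Delta\phi(m_0),\qquad \xi_2=\partial_\Delta^2\phi(m_0).
\end{equation}

\begin{lemma}\label{lem:choice}
Let $\theta_0$ be as in Theorem~\ref{thm:main}. Arbitrarily close to it there is an independence law for which some set $C$ has the following properties.
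\begin{itemize}
\item[(i)] $H$ has constant rank near $m_0$, and $\{0\}\ne\cS_C\subset\cS$. Some member of $\cS_C$ is nonzero almost everywhere on $C$.
\item[(ii)] Every bounded function $b(W)$ with $b\,\cS_C\subset\cS$ is constant on $C$.
\item[(iii)] For admissible $\ell$ and small $\lambda$, we have $\phi(m_0+\lambda\Delta)=\phi(m_0)$ off $C$.
\item[(iv)] As $\ell$ ranges over the admissible functions, $\xi$ ranges over $\cS_C$.
\end{itemize}
\end{lemma}

\begin{proof}
Since $\Phi$ is not locally affine, arbitrarily close to $\E_{\theta_0}h$ there is a ball on which $H$ has constant nonzero rank. For each $m$ in this ball, choose a set $C(m)$ that minimizes the dimension of $\mathbb{I}_C\cS(m)$ subject to $\{0\}\ne\mathbb{I}_C\cS(m)\subset\cS(m)$. By Fubini's theorem, almost every linear combination of a basis of this space is nonzero wherever some basis element is. We shrink $C(m)$ to the support of such a combination, which does not change the space.

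Each $C(m)$ is now the support of an affine function of $h$. There are only countably many such supports, up to null sets. To see this, note that set differences of affine subspaces of $\mathbb{R}^d$ form a Vapnik--Chervonenkis class. By the Glivenko--Cantelli theorem, some sequence of points meets every such difference that has positive probability under the law of $h$. Every affine subspace then differs by a null set from the affine hull of the points of the sequence that it contains. There are countably many such hulls.

By Baire's theorem, there is a set $C$ such that $\{m:C(m)=C\}$ is dense in a smaller ball $U$. The space $\cS(m)$ varies continuously, so
\begin{equation}\label{eq:split}
\mathbb{I}_C\cS(m)\subset\cS(m)\qquad(m\in U).
\end{equation}
Choose $m_0\in U$ with $C(m_0)=C$. The map from densities of $W$ to $\E h$ is open, so $m_0$ is attained by an independence law close to $\theta_0$. This proves (i).

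For (ii), multiplication by $b$ is a symmetric operator on $\cS_C\subset L^2(\nu_W)$. Its eigenvectors with eigenvalue $c$ vanish off $\{b=c\}$, so the corresponding eigenspace is $\mathbb{I}_{C\cap\{b=c\}}\cS$. By minimality, this eigenspace is all of $\cS_C$. Hence $b=c$ on $C$.

For (iii), let $\bar p$ be a density of $W$ with $m(\bar p)=\int h\bar p\,d\nu_W\in U$, and consider
\[
F(\bar p)=\int_{C^c}\phi\{m(\bar p)\}\,\bar p\,d\nu_W .
\]
For a bounded perturbation $\dot p$ with integral zero, let $\xi_{\dot p}\in\cS\{m(\bar p)\}$ be the derivative of $\phi\{m(\bar p)\}$. By \eqref{eq:split}, $\mathbb{I}_{C^c}\xi_{\dot p}$ also lies in this space, so it has mean zero under $\bar p$. The derivative of $F$ along $\dot p$ is therefore $\int_{C^c}\phi\,\dot p\,d\nu_W$. Symmetry of the second derivative gives
\[
\int_{C^c}\xi_{\dot p}\,\dot p'\,d\nu_W=\int_{C^c}\xi_{\dot p'}\,\dot p\,d\nu_W .
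\]
If $\dot p$ vanishes off $C$, the right side is zero. Taking $\dot p'=\mathbb{I}_{C^c}\xi_{\dot p}\,\bar p$ shows that $\xi_{\dot p}=0$ off $C$. Applying this at each point of the line $\bar p_0(1+\lambda\ell)$, where $\bar p_0$ is the density of $W$ under $\E_0$, proves (iii).

By (iii), $\xi\in\cS_C$ for every admissible $\ell$. For (iv), it suffices to show that $\ell\mapsto\xi$ is injective on $\cS_C$, whose members are admissible. If $\ell=\partial_{\Delta'}\phi(m_0)\in\cS_C$, then $\E_0\ell^2=\Delta'^\T H(m_0)\Delta$. If $\xi=0$, then $H(m_0)\Delta=0$, and so $\ell=0$.
\end{proof}

\subsection{The bias form cannot vanish on both kernels}

\begin{lemma}\label{lem:core}
Let $\theta_0=(p_0,\rho_0)$ be an independence law with the properties in Lemma~\ref{lem:choice}, and let $(\kappa_1,\kappa_2)$ be regular at $\theta_0$. Then every neighborhood of $\theta_0$ contains a law $\theta^\star$ that satisfies the hypothesis of Lemma~\ref{lem:lower}.
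\end{lemma}

\begin{proof}
Suppose not. By polarization, $g_\theta$ vanishes as a bilinear form on each of the two kernels, for all $\theta$ near $\theta_0$. Take the chart \eqref{eq:chart} at $\theta_0$, and let $\Pi_\theta$ be the projection that sets the $y_1$ coordinate of a tangent vector to zero. It is continuous in $\theta$, with $\Pi_\theta u\in\ker D\kappa_1(\theta)$ and $u-\Pi_\theta u\in\ker D\kappa_2(\theta)$. Consequently,
\begin{equation}\label{eq:swap}
g_\theta(\Pi_\theta u,u')=g_\theta(\Pi_\theta u,u'-\Pi_\theta u')=g_\theta(u,u'-\Pi_\theta u').
\end{equation}

\medskip\noindent\emph{Step 1: a direction in which the bias form is almost degenerate.}
Take an admissible $\ell$ and a bounded $\omega(V)$ with $\E_0\omega=0$ and $\E_0\omega^2=1$. Define
\[
\theta_\lambda=\{p_0(1+\lambda\omega\ell),\,\rho_0\},
\]
and use the subscript $\lambda$ for quantities evaluated at $\theta_\lambda$. Both marginals are unchanged, and $m_\lambda=m_0+\lambda\omega\Delta$. In the notation of \eqref{eq:xi},
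\begin{align*}
\phi_\lambda&=\phi(m_0)+\lambda\omega\xi+\tfrac12\lambda^2\omega^2\xi_2+O(\lambda^3),\\
\E_\lambda(\phi_\lambda\mid W)&=\phi(m_0)+\lambda^2(\ell\xi+\tfrac12\xi_2)+O(\lambda^3).
\end{align*}
Together with Lemma~\ref{lem:choice}(iii), these expansions show that
\begin{equation}\label{eq:tphi}
\widetilde\phi_\lambda=\lambda\omega\xi+O(\lambda^2),\qquad
\widetilde\phi_\lambda=\xi=\xi_2=0\ \text{ off }C.
\end{equation}
Consider the tangent vector
\[
u_\lambda=\Big(\frac{\lambda\omega\ell}{1+\lambda\omega\ell},\ 1\Big),
\]
which increases $\lambda$ and the selection probability in the same proportion. Along it, $\dot m=\lambda\omega\Delta$. By \eqref{eq:dphi}, the first term of $g_\lambda(u_\lambda,u')$ equals $\E_\lambda(a'\lambda\,\partial_\lambda\phi_\lambda)$. Substituting the expansions in \eqref{eq:g}, the terms of order $\lambda$ cancel, and
\begin{equation}\label{eq:key}
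g_\lambda(u_\lambda,u')=\lambda^2\,\E_0\big[a'\{\tfrac12(1+\omega^2)\xi_2+\ell\xi\}-b'\ell\xi\big]+O(\lambda^3)\|u'\|.
\end{equation}

Call a bounded family $u'_\lambda$ of tangent vectors \emph{flat} if $\sup_{\|u\|\le1}|g_\lambda(u'_\lambda,u)|=O(\lambda^2)$. The family $u_\lambda$ is flat by \eqref{eq:key}, and $u_\lambda^+=\Pi_\lambda u_\lambda$ is flat by \eqref{eq:swap}. Moreover,
\[
u_\lambda^+\to(a,b):=\Pi_{\theta_0}(0,1)\qquad(\lambda\to0).
\]
The limit $(a,b)$ does not depend on $\ell$ or $\omega$. We shall vary these two functions to determine it.

\medskip\noindent\emph{Step 2: the structure of $a$.}
Flatness implies that $g_0\{(a,b),\cdot\}=0$. Since $\widetilde\phi_0=0$, testing against $a'=\dot m_a^\T H(m_0)(h-m_0)$ gives $H(m_0)\dot m_a=0$. Put $e=\E_0(a\mid W)$. Then
\begin{equation}\label{eq:orth}
\E_0(a\xi'\mid V)=0,\qquad \E_0(e\xi')=0\qquad(\xi'\in\cS).
\end{equation}
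Next, test $u_\lambda^+$ against $(0,b')$, divide by $\lambda$, and let $\lambda\to0$. By \eqref{eq:tphi}, $\E_0(ab'\omega\xi)=0$. This holds for every bounded $b'(W)$, every bounded centered $\omega(V)$ and every $\xi\in\cS_C$. Choosing $\xi$ with support $C$, we conclude that
\begin{equation}\label{eq:ae}
a(W,V)=e(W)\qquad\text{when }W\in C.
\end{equation}

\medskip\noindent\emph{Step 3: the structure of $b$.}
Let $\zeta(W,V)$ be bounded with $\E_0(\zeta\xi'\mid V)=0$ for all $\xi'\in\cS$. Subtract from $\zeta$ its orthogonal projection on $\cS(m_\lambda)$ under the conditional law of $W$ given $V$ at $\theta_\lambda$. Center the result under $\theta_\lambda$ and call it $\zeta^{(\lambda)}$. Since $H$ has constant rank, $\cS(m)$ has a basis that is smooth in $m$, and the conditional Gram matrices of this basis are uniformly invertible. Hence
\begin{equation}\label{eq:corr}
\zeta^{(\lambda)}=\zeta-\E_0\zeta+O(\lambda),\qquad H(m_\lambda)\,\dot m_{\zeta^{(\lambda)}}=0 .
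\end{equation}

Apply this with $\zeta=\omega(V)\zeta_0(W)$, where $\zeta_0$ is bounded and orthogonal to $\cS$ under $\E_0$. Test $u_\lambda^+$ against $(\zeta^{(\lambda)},0)$. The first term of \eqref{eq:g} vanishes by \eqref{eq:corr}. Dividing the second term by $\lambda$ and using flatness gives $\E_0(b\xi\zeta_0)=0$. Thus $b\xi\in\cS$ for every $\xi\in\cS_C$. By Lemma~\ref{lem:choice}(ii), $b$ equals a constant $c$ on $C$.

\medskip\noindent\emph{Step 4: an identity in $\ell$.}
By \eqref{eq:orth}, the construction in Step 3 applies to $\zeta=a$. Put $u_\lambda^\circ=(a^{(\lambda)},b-c)$. By \eqref{eq:tphi} and \eqref{eq:ae}, we have $(b-c)\widetilde\phi_\lambda=0$ and $\E_\lambda(a\widetilde\phi_\lambda\mid W)=0$. Therefore
\[
g_\lambda(u_\lambda^\circ,u')=-\E_\lambda\{b'(a^{(\lambda)}-a)\widetilde\phi_\lambda\}.
\]
It follows that $u_\lambda^\circ$ is flat and that $g_\lambda(u_\lambda^\circ,u_\lambda^\circ)=0$. Define
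\[
Q(\ell)=\E_0(\ell\xi)=\Delta^\T H(m_0)\Delta,\qquad L(\ell)=\E_0\{e(\xi_2+\ell\xi)\}.
\]
By \eqref{eq:key}, $\lambda^{-2}g_\lambda(u_\lambda,u_\lambda)\to-Q(\ell)$ and $\lambda^{-2}g_\lambda(u_\lambda,u_\lambda^\circ)\to L(\ell)$.

The family $u_\lambda^+-cu_\lambda-u_\lambda^\circ$ is flat and tends to zero. Its pairing with any flat family, including itself, is thus $o(\lambda^2)$. The equations $g_\lambda(u_\lambda^+,u_\lambda^+)=0$ and $g_\lambda(u_\lambda-u_\lambda^+,u_\lambda-u_\lambda^+)=0$ now give, in the limit,
\[
c\{cQ(\ell)-2L(\ell)\}=0,\qquad (1-c)\{(1-c)Q(\ell)+2L(\ell)\}=0 .
\]
Put $c_*=c$ if $c\ne0$, and $c_*=-1$ otherwise. Then $c_*\ne0$ and
\begin{equation}\label{eq:LQ}
2L(\ell)=c_*Q(\ell)\qquad\text{for every admissible }\ell.
\end{equation}

\medskip\noindent\emph{Step 5: the contradiction.}
Fix an admissible $\ell$. Let $\ell'$ be the residual of $e\xi$ after orthogonal projection on $\cS_C$ under $\E_0$. By \eqref{eq:orth}, $\ell'$ is admissible. It is orthogonal to all of $\cS$, so $\Delta'=\E_0(\ell'h)$ satisfies $H(m_0)\Delta'=0$. Replacing $\ell$ by $\ell+\varepsilon\ell'$ therefore changes neither $\xi$ nor $Q$. By \eqref{eq:LQ}, the coefficient of $\varepsilon$ in $L(\ell+\varepsilon\ell')$ vanishes:
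\begin{equation}\label{eq:lin}
2\,\E_0\{e\,\partial_\Delta\partial_{\Delta'}\phi(m_0)\}+\E_0(e\xi\ell')=0 .
\end{equation}
Because $H$ has constant rank, $\Delta'$ extends to a smooth field $\Delta'(m)\in\ker H(m)$. Differentiating the identity $\partial_{\Delta'(m)}\phi(m)=0$ in the direction $\Delta$ shows that $\partial_\Delta\partial_{\Delta'}\phi(m_0)\in\cS$. The first term of \eqref{eq:lin} is then zero by \eqref{eq:orth}. The second term is $\E_0\ell'^2$, so $\ell'=0$.

We have shown that $e\,\cS_C\subset\cS$. By Lemma~\ref{lem:choice}(ii), $e$ is constant on $C$. Differentiating \eqref{eq:dphi} gives $\E_0\xi_2=-\Delta^\T H(m_0)\Delta=-\E_0(\ell\xi)$. Since $\xi_2+\ell\xi$ vanishes off $C$, it follows that $L(\ell)=0$.

By \eqref{eq:LQ}, $Q$ vanishes on all admissible functions. Polarization gives $\E_0(\ell''\xi)=0$ for all admissible $\ell$ and $\ell''$. Taking $\ell''=\xi$ yields $\xi=0$ for every admissible $\ell$. This contradicts parts (i) and (iv) of Lemma~\ref{lem:choice}.
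\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Regularity holds near $\theta_0$, so we may replace $\theta_0$ by the nearby law in Lemma~\ref{lem:choice}. Lemma~\ref{lem:core} supplies a law $\theta^\star$ that satisfies the hypothesis of Lemma~\ref{lem:lower}. This hypothesis defines an open set, as is seen by keeping the chart coordinates of $u$ fixed and using the continuity of $g_\theta$. Lemma~\ref{lem:lower} completes the proof.
\end{proof}

\section{The proofs of Theorem \ref{thm:triple} and Corollary \ref{cor:three}}

Let $\rho^\star$, $\E^\star$ and $\mathcal A^\star$ be the limits of the fitted selection probability, of $\widetilde\E$ and of $\widehat{\mathcal A}$. For any full-data function $u$, Assumption~\ref{ass:mar} gives
\begin{equation}\label{eq:aug}
\E(\mathcal A^\star u)-\E u=\E\big[(\rho/\rho^\star-1)\{\E(u\mid X,W)-\E^\star(u\mid X,W)\}\big].
\end{equation}
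Under MAR, the observed-data likelihood is the product of a factor involving only $\alpha$ and a factor involving only $(\beta,\gamma,\eta)$. Under $\cM_1$ or $\cM_2$, the first factor is correct, so $\rho^\star=\rho$. Under $\cM_3$, the second factor is correct, so $\E^\star(\cdot\mid X,W)=\E(\cdot\mid X,W)$. In each case \eqref{eq:aug} vanishes for every $u$.

The limits of the equations in \eqref{eq:refit} are thus their full-data versions. By uniqueness of the roots, $\widehat\beta$ is consistent if the propensity model is correct, and $\widehat\gamma$ is consistent if the outcome model is correct. Writing $\pi^\star$ and $\mu_z^\star$ for the limiting fits, we have
\begin{equation}\label{eq:fullbias}
\E\phi(\beta^\star,\gamma^\star)-\tau=\E\Big[(\pi-\pi^\star)\Big\{\frac{\mu_1-\mu_1^\star}{\pi^\star}+\frac{\mu_0-\mu_0^\star}{1-\pi^\star}\Big\}\Big].
\end{equation}
This is zero in each submodel, so $\widehat\tau_{\rm tr}$ is consistent. A Taylor expansion of the stacked equations gives asymptotic linearity and normality.

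Now suppose that all models are correct. By \eqref{eq:aug} and \eqref{eq:fullbias}, the mean of the final estimating function remains $\tau$ when we vary only $\alpha$, only the preliminary parameters, only $\beta$, or only $\gamma$. Its derivatives in all nuisance parameters therefore vanish, and the influence function is $\psi-\tau$. This proves Theorem~\ref{thm:triple}.

For Corollary~\ref{cor:three}, the same two identities show that $\Pn\psi_{\theta^\star}$ is unbiased whenever two of the three components are correct. Its variance is $O(1/n)$ uniformly, so three components suffice. With fewer components, the protected index sets would include two disjoint sets. With three, protection against two failures would add a singleton that is disjoint from a protected pair. Both cases contradict Corollary~\ref{cor:share}. \qed

\section{The proof of Theorem \ref{thm:binary}}

For a full-data score $a$, let $\dot\pi$ and $\dot\mu_z$ be the corresponding derivatives, and put $\dot\mu_+=\dot\mu_1/\pi+\dot\mu_0/(1-\pi)$. Differentiating \eqref{eq:aipw} gives
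\begin{equation}\label{eq:dotphi}
\dot\phi_a=-(Z-\pi)\dot\mu_+-\frac{Y-\mu_Z}{\{Z\pi+(1-Z)(1-\pi)\}^2}\,\dot\pi .
\end{equation}
The first term of $g_\theta(u,u)$ is $\E_\theta(a\dot\phi_a)=-2G(a)$, where $G(a)=\E_\theta(\dot\pi\dot\mu_+)$.

The scores that depend only on $W$ form a three-dimensional space $\mathcal E$. They are the centered versions of $\zeta Z+\eta_1ZY+\eta_0(1-Z)Y$ with real coefficients, and on $\mathcal E$,
\begin{equation}\label{eq:G3}
G=\E_\theta\big[(\zeta+\mu_1\eta_1-\mu_0\eta_0)\{(1-\pi)\mu_1(1-\mu_1)\eta_1+\pi\mu_0(1-\mu_0)\eta_0\}\big].
\end{equation}
This form is never identically zero, because the coefficient of $\zeta\eta_1$ is positive.

\subsection{Case (a)}

Let $V$ be uniform on two points, let $\pi=\mu_0=1/2$, and let $\mu_1$ take the values $1/2$ and $1/4$. With $\zeta'=\zeta-\eta_0/2$, formula \eqref{eq:G3} becomes
\[
4G=(\zeta'+\eta_1/2)(\eta_1/4+\eta_0/4)+(\zeta'+\eta_1/4)(3\eta_1/16+\eta_0/4).
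\]
The coefficient of $\zeta'$ vanishes exactly on the line through $(\eta_1,\eta_0)=(8,-7)$, and at that point $4G=1/2$. Thus $G$ is nondegenerate on $\mathcal E$ at this law. Its determinant is a rational function of $p$, so it is nondegenerate for almost every $p$. Similarly, $\phi_\theta(w,1)\ne\phi_\theta(w,0)$ for all four values of $w$, for almost every $p$.

At a law with both properties, suppose that $g_\theta\{(a,b),\cdot\}=0$. Testing against $(0,b')$ gives $\E_\theta(a\widetilde\phi_\theta\mid W)=0$. Since $V$ is binary, this forces $a\in\mathcal E$. Testing against $(a',0)$ with $a'\in\mathcal E$ then gives $a=0$. Testing against $(b\widetilde\phi_\theta,0)$ gives $b=0$.

Hence $g_\theta$ is nondegenerate on a space of dimension $7+4=11$. A subspace on which it vanishes has dimension at most five. The two kernels span the tangent space, so $g_\theta$ cannot vanish on both. Lemma~\ref{lem:lower} therefore applies at almost every point of $\mathcal U$.

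\subsection{Case (b)}

By case (a), we may assume that $k\ge3$. Suppose that $\inf_n\Risk_n=0$ for all $\theta^\star$ in some nonempty open subset of $\mathcal U$. We first show that, on this subset,
\begin{equation}\label{eq:exact}
B(\theta',\theta^\star)=0\quad\text{whenever }\kappa_1(\theta')=\kappa_1(\theta^\star)\text{ and }\|\theta'-\theta^\star\|\le r.
\end{equation}
As in Lemma~\ref{lem:lower}, the equation
\[
\varepsilon\,\mathsf{o}(\theta')+(1-\varepsilon)\,\mathsf{o}\{\vartheta(y')\}=\mathsf{o}\{\vartheta(y'')\}
\]
has a solution $(y',y'')=O(\varepsilon)$. By \eqref{eq:Bg}, the corresponding averages of $T$ on the two sides differ by $\varepsilon B(\theta',\theta^\star)+O(\varepsilon^2)$. If \eqref{eq:exact} fails, this difference is nonzero for some small $\varepsilon=1/N$.

Cut the unit cube into $M$ equal slabs, and each slab into $N$ equal parts. Independently in each slab, put $\theta'$ on a uniformly chosen part and $\vartheta(y')$ on the others. This defines a random member of $\cN_1$ with a nonrandom value of $\tau$. When $X_1,\ldots,X_n$ lie in different slabs, the sample has the same law as under the constant map $\vartheta(y'')\in\cN_2$. The total variation distance is thus at most $n^2/M$. Letting $M\to\infty$ bounds the risk away from zero uniformly in $n$, a contradiction. This proves \eqref{eq:exact}.

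Since $\kappa_1$ does not involve $\rho$, we may vary $\rho'$ freely in \eqref{eq:exact}. By \eqref{eq:B}, for all nearby $p$ and $p'$ on a common level set of $\kappa_1$, and for every $w$,
\[
\sum_v\{\pr_{p'}(v\mid w)-\pr_p(v\mid w)\}\,\phi_p(w,v)=0 .
\]
Let $\mathcal K_1$ and $\mathcal K_2$ be the kernels of $D\kappa_1$ and $D\kappa_2'$ in the space of full-data scores. Differentiating first in $p'$ and then in $p$ gives
\begin{equation}\label{eq:cov}
\mathrm{cov}_p(a',\dot\phi_a\mid W=w)=0\qquad(a,a'\in\mathcal K_1).
\end{equation}

By Lemma~\ref{lem:lower}, $G$ vanishes on $\mathcal K_1$ and on $\mathcal K_2$. By regularity, their images under $a\mapsto(\dot\pi,\dot\mu_+)$ span $\mathbb{R}^{2k}$. The form $G$ has signature $(k,k)$ on this space, so each image has dimension exactly $k$.

Fix $w$. Because $Y$ is binary, each of the two coefficients in \eqref{eq:dotphi} has a strict sign that does not depend on $v$. If $a\in\mathcal K_1$ and $\dot\phi_a(w,\cdot)=0$, then $\dot\mu_+$ equals $\dot\pi$ times a function of constant strict sign. The equation $G(a)=0$ then forces $\dot\pi=\dot\mu_+=0$. Hence $\dot\phi_a(w,\cdot)$ ranges over all of $\mathbb{R}^k$ as $a$ ranges over $\mathcal K_1$.

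By \eqref{eq:cov}, every $a'\in\mathcal K_1$ is therefore a function of $W$ alone. Since $\dim\mathcal K_1\ge k\ge3$, we obtain $\mathcal K_1=\mathcal E$. This contradicts the fact that \eqref{eq:G3} is not identically zero. \qed

\section{The proof of Proposition \ref{prop:ratio}}

Let $g^{(l)}$ be the form \eqref{eq:g} for $\Phi_l$. Apply Lemmas~\ref{lem:choice} and \ref{lem:core} to $\sum_lc_l\Phi_l$. They give a law $\theta^\dagger$ and a vector $u$ in one of the two kernels such that $\sum_lc_lg^{(l)}_{\theta^\dagger}(u,u)\ne0$.

Let $\theta^\star(x)$ equal $\theta^\dagger$ on a small subcube and $\theta_0$ elsewhere. Let $c_l^\star$ be the partial derivatives of $\chi$ at the resulting law. If the subcube is small enough, continuity gives $\sum_lc_l^\star g^{(l)}_{\theta^\dagger}(u,u)\ne0$.

Carry out the construction of Lemma~\ref{lem:lower} inside this subcube. The construction does not depend on $\Phi$, so \eqref{eq:gap} holds for every $\Phi_l$. Under $\bar P$ and all $P_\sigma$, the vector $(\tau_1,\ldots,\tau_L)$ tends to its value at $\theta^\star(\cdot)$ as $\varepsilon\to0$. By the mean value theorem, the two values of $\chi$ differ by a nonzero multiple of $\varepsilon^2$ plus $o(\varepsilon^2)$. The testing argument is unchanged. \qed

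\section{The proof of Proposition \ref{prop:att}}

Given any $(\varpi,\mu_0,\rho_1,f_1)$, set $\rho_0=1/2$, define $\pi$ by $\pi/(1-\pi)=\varpi/2$, and take $f(v\mid x)$ proportional to $f_1(v\mid x)/\pi(x,v)$. Choose any outcome law with control mean $\mu_0$. The resulting law satisfies \eqref{eq:noY} and has the four prescribed components. This proves variation independence.

Under \eqref{eq:noY}, the first term of the estimating function has mean $\E\{Z(\varpi^\star/\varpi)(\mu_0-\mu_0^\star)\}$. The other two terms have total mean
\[
\E(Z\mu_0^\star)+\E\Big\{Z\Big(\frac{\rho_1}{\rho_1^\star}-1\Big)\int\mu_0^\star(f_1-f_1^\star)\,d\nu_V\Big\}.
\]
Since $\E(ZY_0)=\E(Z\mu_0)$, the bias is
\[
\E\Big\{Z\Big(\frac{\varpi^\star}{\varpi}-1\Big)(\mu_0-\mu_0^\star)\Big\}
+\E\Big\{Z\Big(\frac{\rho_1}{\rho_1^\star}-1\Big)\int\mu_0^\star(f_1-f_1^\star)\,d\nu_V\Big\}.
\]
Both terms vanish under the stated conditions. \qed

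\end{document}
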